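# A Short Proof of Consistency for Hidden Markov Estimation of Ergodic Processes and Random Fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the consistency theorems of Geman, Kehagias and Künsch [6]; see [8] for motivation and examples. A hidden Markov model is fitted by maximum likelihood to a finite-valued, stationary ergodic process or field. The theorems say that the specific relative entropy of the fit tends to zero if the number of hidden states grows slowly enough.

We prove the theorem for processes ([6], Theorem 2.1) in full, and without its positivity assumption. We prove the theorem for fields ([6], Theorem 3.1) without its Gibbs assumption, and with one necessary correction. Convergence in $L^1$ holds along all windows whose boundary-to-volume ratio tends to zero. Almost sure convergence holds if the pointwise ergodic theorem is also valid along the windows, as it is for increasing boxes. This proviso is used in [6], in the proof of Lemma 3.4.2, but is missing from the statement. Section 4 shows that the statement is false without it.

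The main simplification is in the approximating model. In [6] the hidden states record overlapping patterns, and the analysis needs a count of defective configurations, the pressure and its continuity, and a splitting of states. Here the hidden states record *disjoint* blocks. The partition function is then bounded by summing out one site at a time, and none of those steps is needed. In addition, we approximate the log likelihood by a linear function of the pattern frequencies. This gives a uniform law of large numbers without equicontinuity, covering arguments or the Shannon–McMillan–Breiman theorem. It serves for processes as well, so we treat fields first.

From [6] we keep the division into two lemmas, the comparison of energies on cubes, the penalty on incompatible neighbors, and the Borel–Cantelli choice of the growth rate. Representing independent blocks as a function of a Markov chain is classical (Shields [11], §I.1), and so is averaging over the shifts of a tiling (Georgii [7]). Summing site by site is the way Markov mesh models are normalized [1]. Related consistency results for fixed parametric families are in [3] and [4]. Moon and Weissman [10] treat a different growing family in one dimension, using equicontinuity and a positivity assumption.

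## 2 The general case

### 2.1 Hidden Gibbs measures

Let $S=\mathbb Z^d$ and $E=\{0,\dots,M-1\}$ with $M\ge2$. The data $z$ have a stationary law $\mu_0$ on $E^S$, and $\mathbb E$ denotes expectation under $\mu_0$. For finite $V\subset S$, let $\partial V$ be the set of sites outside $V$ with a nearest neighbor in $V$. Limits in $V$ are taken as $|\partial V|/|V|\to0$. A *bond* is a pair $\{t-e_i,t\}$, where $e_i$ is the $i$-th unit vector.

The hidden states are $0,\dots,N$, where $N\ge M-1$, and state $a$ is observed as $f(a)=a\bmod M$. Let $\mathcal P_N$ be the set of potentials $\Psi=(\Psi_0,\dots,\Psi_d)$ with $|\Psi_0(a)|\le N$ and $|\Psi_i(a,b)|\le N$ for all states $a,b$. The energy in $V$ is

$$H_V(x)=\sum_{t\in V}\Psi_0(x_t)+\sum_{\text{bonds }\{t-e_i,t\}\text{ meeting }V}\Psi_i(x_{t-e_i},x_t).$$

A field $X$ is Gibbs for $\Psi$ if, for every finite $V$, the law of $X_V$ given the other sites is proportional to $e^{-H_V}$. Stationary Gibbs fields exist [7], and $\mathcal H(\Psi)$ denotes the set of laws of their images $(f(X_t))_{t\in S}$.

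The log likelihood with boundary condition $x_{\partial V}$ is

$$L_V(\Psi,z_V,x_{\partial V})=\log\frac{\sum_{x_V:\,f(x_V)=z_V}e^{-H_V(x)}}{\sum_{x_V}e^{-H_V(x)}}.\tag{1}$$

Let $ML_{N,V}(z_V,x_{\partial V})$ be the set of its maximizers in $\mathcal P_N$. We write $F_V(z)$ for the expression (1) with the bonds between $V$ and $\partial V$ left out of the energy, and put $F_\emptyset=0$.

For $k\ge1$ let $\Lambda=\{0,\dots,k-1\}^d$, and let $p_k$ be the law of $z_\Lambda$. For $w\in E^\Lambda$, let $\hat p_{k,V}(w)$ be the fraction of sites $t\in V$ such that $z$ shows the pattern $w$ on $\Lambda+t$. The block entropies $s_k=-k^{-d}\,\mathbb E\log p_k(z_\Lambda)$ converge to the specific entropy $s$ ([7], Chapter 15). The specific relative entropy is

$$h(\mu_0,\mu)=-s-\limsup_V|V|^{-1}\,\mathbb E\log\mu(z_V)\ \ge0.$$

### 2.2 Main result

The error of the worst maximum likelihood fit is

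$$R_{N,V}(z)=\sup_{x_{\partial V}}\ \sup_{\Psi\in ML_{N,V}(z_V,x_{\partial V})}\ \sup_{\mu\in\mathcal H(\Psi)}h(\mu_0,\mu).$$

**Theorem 2.1** *Let $\mu_0$ be stationary and ergodic, and let $V_n$ be finite sets with $|\partial V_n|/|V_n|\to0$. Then $R_{N_n,V_n}\to0$ in $L^1(\mu_0)$ for all $N_n\uparrow\infty$ sufficiently slowly. If moreover*

$$\hat p_{k,V_n}\to p_k\quad\text{a.s. }(\mu_0)\quad\text{for every }k,\tag{2}$$

*then $R_{N_n,V_n}\to0$ a.s. $(\mu_0)$ for all $N_n\uparrow\infty$ sufficiently slowly.*

**Remarks.**

1. "Sufficiently slowly" means that $N_n\le\bar N_n$ for large $n$, where $\bar N_n\uparrow\infty$ is a nonrandom sequence depending on $\mu_0$ and the windows.

2. For $\mu_0$ and $V_n$ as in the first sentence of the theorem, the mean ergodic theorem gives $\hat p_{k,V_n}\to p_k$ in $L^1$ ([5], §8.5). The pointwise ergodic theorem [9] gives (2) if in addition $|\bigcup_{j<n}(V_n-V_j)|\le C|V_n|$ for some constant $C$. Increasing boxes satisfy this with $C=2^d$.

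### 2.3 Two lemmas

Neither lemma needs ergodicity. The first controls all likelihoods at once by a quantity that involves neither $N$ nor $\Psi$:

$$\epsilon_V(z)=\inf_{k\ge1}\Big\{\frac1k+k^d\,\frac{|\partial V|}{|V|}+\|\hat p_{k,V}-p_k\|_1\Big\}.$$

**Lemma 2.3.1** *For every $\Psi\in\mathcal P_N$ there is a number $D(\Psi)$ with the following property. Let $\ell_V(z)$ be $F_V(z)$, or $L_V(\Psi,z_V,x_{\partial V})$, or $\log\mu(z_V)$ with $\mu\in\mathcal H(\Psi)$. Then $|V|^{-1}\mathbb E\,\ell_V\to D(\Psi)$, and for all $V$ and $z$*

$$\big|\,|V|^{-1}\ell_V(z)-D(\Psi)\big|\le9dN\epsilon_V(z).$$

*In particular, $h(\mu_0,\mu)=-s-D(\Psi)$ for all $\mu\in\mathcal H(\Psi)$.*

The second lemma supplies one good potential. Put $\eta_N=(N+1)e^{-N}<1$.

**Lemma 2.3.2** *If $N\ge k^dM^{k^d+1}$, then some $\Psi^*\in\mathcal P_N$ has $D(\Psi^*)\ge-s_k-\eta_N$.*

We first deduce the theorem. A maximizer $\Psi$ has likelihood at least that of $\Psi^*$. Applying Lemma 2.3.1 to both potentials gives $D(\Psi)\ge D(\Psi^*)-18dN\epsilon_V(z)$. Hence

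$$0\le R_{N,V}(z)\le(s_k-s)+\eta_N+18dN\epsilon_V(z)\qquad\text{if }N\ge k^dM^{k^d+1}.\tag{3}$$

Write $\epsilon_n=\epsilon_{V_n}$. Since $s_k\to s$ and $\eta_N\to0$, we only need $\bar N_n\uparrow\infty$ with $\bar N_n\epsilon_n\to0$, in $L^1$ or almost surely.

By Remark 2, $\limsup_n\mathbb E\epsilon_n\le1/k$ for every $k$. So $\mathbb E\epsilon_n\to0$, and $\bar N_n=\lfloor(\sup_{j\ge n}\mathbb E\epsilon_j)^{-1/2}\rfloor$ settles the $L^1$ case. Under (2) we get in the same way $\epsilon_n\to0$ a.s. Choose $n_1<n_2<\cdots$ with

$$\mu_0\Big(\sup_{n\ge n_j}\epsilon_n>j^{-2}\Big)\le2^{-j},$$

and put $\bar N_n=j$ for $n_j\le n<n_{j+1}$. The Borel–Cantelli lemma gives $\bar N_n\epsilon_n\to0$ a.s. □

### 2.4 Proof of the first lemma

Deleting one term from the energy multiplies every weight by a factor in $[e^{-N},e^N]$, so it changes (1) by at most $2N$. We use this three times.

First, delete the bonds between $V$ and $\partial V$, of which there are at most $2d|\partial V|$. For $\ell_V=L_V$ this gives

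$$|\ell_V-F_V|\le4dN|\partial V|.\tag{4}$$

By the Gibbs property, $\mu(z_V)$ is an average of $e^{L_V}$ over boundary conditions. Thus (4) holds for every choice of $\ell_V$.

Second, delete all the terms in $F_A$, for a finite set $A$. There are at most $(d+1)|A|$ of them, and the ratio that remains is at least $(N+1)^{-|A|}\ge e^{-N|A|}$. Since $2(d+1)+1\le5d$,

$$-5dN|A|\le F_A\le0.\tag{5}$$

Third, fix $k$ and write $Q_t=\Lambda+t$. For each $u\in\Lambda$, the cubes $Q_t$ with $t\in u+kS$ tile $S$. Deleting the bonds that join different tiles turns $F_V$ into $\sum_{t\in u+kS}F_{V\cap Q_t}$. There are at most $d|V|$ bonds in $V$, and each is deleted for a fraction $1/k$ of the choices of $u$. Averaging over $u$ gives

$$\Big|F_V-k^{-d}\sum_{t\in S}F_{V\cap Q_t}\Big|\le\frac{2dN|V|}{k}.\tag{6}$$

Now $F_{V\cap Q_t}=1_{\{t\in V\}}F_{Q_t}$ unless $Q_t$ meets both $V$ and its complement. Such a cube meets $\partial V$, so there are at most $k^d|\partial V|$ of them. For each, the two sides differ by at most $5dNk^d$, by (5). Put $g(w)=k^{-d}F_\Lambda(w)$, so that $|g|\le5dN$. Then (4) and (6) yield

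$$\Big|\,|V|^{-1}\ell_V(z)-\sum_w\hat p_{k,V}(w)g(w)\Big|\le\frac{2dN}{k}+9dNk^d\,\frac{|\partial V|}{|V|}.\tag{7}$$

Take expectations and use $\mathbb E\hat p_{k,V}=p_k$. Every limit point of $|V|^{-1}\mathbb E\ell_V$, for every choice of $\ell_V$, lies within $2dN/k$ of $\sum_wp_k(w)g(w)$. As $k$ is arbitrary, all these limit points equal one number $D(\Psi)$. Using (7) once more,

$$\big|\,|V|^{-1}\ell_V(z)-D(\Psi)\big|\le\frac{4dN}{k}+9dNk^d\,\frac{|\partial V|}{|V|}+5dN\|\hat p_{k,V}-p_k\|_1 .$$

Taking the infimum over $k$ completes the proof. □

### 2.5 Proof of the second lemma

A hidden state will record a block pattern and a position in the block. Number the pairs $(r,w)\in\Lambda\times E^\Lambda$ by $j=0,1,\dots$, and identify the $j$-th pair with the state $jM+w_r\le N$. Then $f(r,w)=w_r$.

Say that $(r',w')$ *follows* $(r,w)$ *in direction $i$* if

$$r'\equiv r+e_i\pmod k,\qquad\text{and}\qquad w'=w\ \text{ or }\ r'_i=0.$$

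Thus the pattern may change only on entering a new block. States that are not pairs neither follow nor are followed. Define $\Psi^*$, with values in $[0,N]$, by

$$\Psi^*_0(b)=\begin{cases}\min\{N,-\log p_k(w)\}&\text{if }b=(0,w),\\0&\text{otherwise,}\end{cases}$$

$$\Psi^*_i(a,b)=\begin{cases}0&\text{if $b$ follows $a$ in direction $i$,}\\N&\text{otherwise.}\end{cases}$$

The point of the construction is that, for arbitrary states $a_1,\dots,a_d$,

$$\sum_{b=0}^N\exp\Big(-\Psi^*_0(b)-\sum_{i=1}^d\Psi^*_i(a_i,b)\Big)\le1+\eta_N.\tag{8}$$

To see this, call $b$ *good* if it follows $a_i$ in direction $i$ for every $i$. Any other state contributes at most $e^{-N}$. The good states, if there are any, share one position $r'$, determined by $a_1$. If $r'_i\ne0$ for some $i$, then $a_i$ also determines the pattern, so there is only one good state, and it contributes 1. If $r'=0$, a good state $(0,w)$ contributes at most $p_k(w)+e^{-N}$. In each case (8) follows.

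Let $V=\{0,\dots,n-1\}^d$ with $n$ a multiple of $k$. We bound the denominator and the numerator in $F_V$.

In the denominator, attach each bond $\{t-e_i,t\}$ to the site $t$. Sum out the variables $x_t$ in decreasing lexicographic order, bounding each sum by a constant. When its turn comes, $x_t$ occurs only in the terms attached to $t$. If all the sites $t-e_i$ lie in $V$, its sum is at most $1+\eta_N$, by (8). At the other sites, which number at most $dn^{d-1}$, the sum is at most $N+1$. So the denominator is at most $(1+\eta_N)^{n^d}(N+1)^{dn^{d-1}}$.

In the numerator we keep a single term. Tile $V$ by translates $Q$ of $\Lambda$, regard each $z_Q$ as a pattern in $E^\Lambda$, and set

$$x_t=(t\bmod k,\ z_Q)\qquad\text{for }t\in Q.\tag{9}$$

Then $f(x_t)=z_t$ and every bond has energy zero, so this configuration has weight at least $\prod_Qp_k(z_Q)$.

Taking logarithms and expectations, we obtain

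$$n^{-d}\,\mathbb EF_V\ge-s_k-\eta_N-\frac dn\log(N+1).$$

Now let $n\to\infty$. □

## 3 The one-dimensional case

For $d=1$, the estimator in [6] uses transition matrices and the exact likelihood. Let $\mathcal M_N$ be the set of stochastic matrices $m$ on $\{0,\dots,N\}$ with all entries at least $e^{-N}$. Let $\mu_m$ be the law of $(f(X_t))$, where $X$ is the stationary chain with matrix $m$. Let $ML_{N,n}$ be the set of maximizers of $\mu_m(z_0,\dots,z_n)$ over $\mathcal M_N$.

**Theorem 3.1** *Let $\mu_0$ be a stationary ergodic law on $E^{\mathbb Z}$. For all $N_n\uparrow\infty$ sufficiently slowly,*

$$\sup_{m\in ML_{N_n,n}}\int\log\frac{\mu_0(y_0\mid y_{-1},y_{-2},\dots)}{\mu_m(y_0\mid y_{-1},y_{-2},\dots)}\,d\mu_0(y)\to0\quad\text{a.s. }(\mu_0).$$

### 3.1 Two more lemmas

The first is the matrix form of Lemma 2.3.2. The second, which is classical (cf. Baum and Petrie [2]), only identifies the integral.

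**Lemma 3.1.1** *If $N\ge kM^{k+1}$, then some $m^*\in\mathcal M_N$ has $h(\mu_0,\mu_{m^*})\le s_k-s-\log(1-\eta_N)$.*

**Lemma 3.1.2** *For $m\in\mathcal M_N$, the limit $\mu_m(y_0\mid y_{-1},y_{-2},\dots)=\lim_j\mu_m(y_0\mid y_{-1},\dots,y_{-j})$ exists for every $y$. The integral in Theorem 3.1 equals $h(\mu_0,\mu_m)$.*

To deduce the theorem, note that the chain with matrix $m\in\mathcal M_N$ is Gibbs for the potential $\Psi_0=0$, $\Psi_1(a,b)=-\log m_{ab}$, which lies in $\mathcal P_N$. So Lemma 2.3.1 applies to $\log\mu_m(z_{V_n})$ with $V_n=\{0,\dots,n\}$. Comparing $m\in ML_{N,n}$ with $m^*$ as in (3), we get

$$0\le h(\mu_0,\mu_m)\le(s_k-s)-\log(1-\eta_N)+18N\epsilon_{V_n}(z).$$

Birkhoff's theorem gives (2), so the choice of $\bar N_n$ in §2.3 finishes the proof. □

### 3.2 Proof of Lemma 3.1.1

Use the states of §2.5. Let $T$ be the stochastic matrix that sends $(r,w)$ to $(r+1,w)$ when $r<k-1$, and sends every other state to $(0,w')$ with probability $p_k(w')$. Then

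$$m^*_{ab}=(1-\eta_N)T_{ab}+e^{-N}$$

defines a matrix in $\mathcal M_N$, and its stationary probabilities are at least $e^{-N}$. Let $n$ be a multiple of $k$. The path that starts at time $-1$ in a fixed state $(k-1,w)$ and continues as in (9) shows that

$$\mu_{m^*}(z_0,\dots,z_{n-1})\ge e^{-N}(1-\eta_N)^n\prod_Qp_k(z_Q).$$

Take logarithms and expectations, divide by $n$, and let $n\to\infty$. □

### 3.3 Proof of Lemma 3.1.2

Fix $y$ and $j$. For $t\le0$, let $B_t$ be the event that $f(X_u)=y_u$ for $t\le u\le-1$, and put $\beta_t(b)=P(B_t\mid X_t=b)$. Given $B_{-j}$, the variables $X_{-j-1},\dots,X_0$ form a Markov chain. Its transition probabilities from time $t-1$ to time $t$ are

$$\frac{m_{ab}\beta_t(b)}{\sum_cm_{ac}\beta_t(c)}\ \ge\ e^{-N}\frac{\beta_t(b)}{\sum_c\beta_t(c)}.$$

The right side does not depend on $a$ and has total mass $e^{-N}$. Each step therefore contracts total variation distance by the factor $1-e^{-N}$. Hence the numbers

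$$P\big(f(X_0)=y_0\mid B_{-j},\,X_{-j-1}=a\big),\qquad 0\le a\le N,$$

lie in a subinterval of $[e^{-N},1]$ of length at most $(1-e^{-N})^j$. By the Markov property, $\mu_m(y_0\mid y_{-1},\dots,y_{-j'})$ is an average of these numbers for every $j'\ge j$. So the limit exists.

By bounded convergence, $\mathbb E\log\mu_m(z_0\mid z_{-1},\dots,z_{-j})$ tends to $\mathbb E\log\mu_m(z_0\mid z_{-1},\dots)$. By the chain rule and stationarity, its Cesàro means are $n^{-1}\mathbb E\log\mu_m(z_0,\dots,z_{n-1})$, and these tend to $-s-h(\mu_0,\mu_m)$. The standard formula $s=-\mathbb E\log\mu_0(z_0\mid z_{-1},\dots)$ ([11], §I.6) completes the proof. □

## 4 The condition on the windows

This section is not used in the proofs. Theorem 3.1 of [6] asserts almost sure convergence for an ergodic Gibbs measure whenever $\bigcup_nV_n=S$ and $|\partial V_n|/|V_n|\to0$. We show that these hypotheses do not suffice.

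Let $M=2$, and let the $z_t$ be independent with $\mu_0(z_t=1)=0.9$. This is an ergodic Gibbs measure with $s<0.33$. Choose pairwise disjoint cubes, $10^{k^d}$ of side $k$ for each $k\ge1$. List them in order of size, inserting $\{-k,\dots,k\}^d$ after the $k$-th group. The resulting windows satisfy both hypotheses. A cube of side $k$ contains only zeros with probability $10^{-k^d}$. By the second Borel–Cantelli lemma, almost surely infinitely many windows contain only zeros.

Consider such a window, any $N\ge1$, and the boundary condition $x\equiv0$. Take a maximizer $\Psi$, and raise to $N$ each of its values that has an odd argument. The numerator in (1) is unchanged and the denominator does not increase, so the new $\Psi$ is still a maximizer.

For this potential an odd state has the largest possible energy at a site, whatever the neighbors are. At least half of the states are even, so the conditional probability of an odd state, given all other sites, is at most $1/2$. Every $\mu\in\mathcal H(\Psi)$ therefore satisfies $\mu(y_A)\le2^{-\#\{t\in A:\,y_t=1\}}$ for all $y$ and all finite $A$. It follows that

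$$h(\mu_0,\mu)\ge0.9\log2-s>1/4.$$

Thus $\limsup_nR_{N_n,V_n}\ge1/4$ a.s., for every choice of $N_n$.

These windows are not nested. We do not decide whether, for Gibbs measures, nestedness alone could replace (2). The argument in [6] does not decide this either, since it relies on the pointwise ergodic theorem along the windows.
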